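\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{lm}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of Channel Learning in Adaptive Block Network Coding with Hard Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the throughput lost by adaptive network coding (NC) when the channel has to be learned before a hard deadline. In the model of Yang, Sagduyu, Li and Zhang, a transmitter with perfect feedback broadcasts one coded block at a time over $N$ independent erasure channels. It fixes the size of each block when the block is opened, and is credited with the blocks that all receivers decode within $T$ slots. We measure regret against the optimal scheduler that knows the erasure probabilities, for fixed $N\ge2$ and $T\to\infty$. If the receivers are known to share one erasure probability $\epsilon\in(0,1)$, we give a policy with regret
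\[
(3+o(1))\,a_N\big(\epsilon^2(1-\epsilon)T\big)^{1/3}\Big(\frac{\ln T}{12N}\Big)^{1/6},
\]
where $a_N$ is the expected maximum of $N$ standard normal variables. This is optimal, including the constant, at every $\epsilon$ among policies whose regret is at most $T^{1/3+o(1)}$ locally uniformly. It also determines the minimax regret on compact intervals. Allowing the scheduler to abort blocks multiplies the constant by exactly $2^{-1/6}$. For unrelated erasure probabilities we find the corresponding constant whenever several receivers tie for the worst channel. When the worst receiver is unique, the regret of our policy tends to zero.
\end{abstract}

\section{Introduction}
Real-time traffic gives a wireless transmitter little time to learn its channel. The slots that reveal the channel quality are the same slots in which the data must be delivered. In this paper, we determine how much throughput this learning costs when the data are broadcast by block \emph{network coding} (NC).

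Block NC improves on retransmission because one coded packet can repair different losses at different receivers \cite{eryilmaz}. The remaining inefficiency is the wait for the slowest receiver, which for identical channels grows like the square root of the block size. This wait has been studied in detail (e.g., \cite{swapna,xie}), and a similar penalty appears for broadcast codes with stop feedback \cite{trill}. It favors large blocks. A hard deadline favors small ones, since an unfinished block is worthless.

Yang, Sagduyu, Li and Zhang \cite{yang} treated this tradeoff as a Markov decision process in which the block size depends on the remaining time. For unknown channels they proposed a rule that raises the block size cautiously and then substitutes an estimate into the known-channel solution. They evaluated the rule by simulation and emulation. To our knowledge, the smallest possible loss due to learning in this model has not been investigated.

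Two works on learning over erasure channels are close to ours. Cayci and Eryilmaz \cite{cayci} learn across many frames of fixed length for a single user, and obtain bounded or logarithmic regret in the number of frames. Balasundaram and Jagannathan \cite{bala} learn within one long horizon, for a single receiver with fixed-length codes and occasional reports of the erasure rate. Under an approximation of the error probability, they obtain regret $O(T^{2/3})$ by estimating and then transmitting with a rate back-off, and $O(\sqrt T)$ with geometrically growing windows. Their model differs from ours, so the rates are not directly comparable. In the model of \cite{yang}, a single receiver needs no learning at all, because plain retransmission is optimal. The price of learning comes entirely from broadcasting.

Our goal is to find this price, up to a factor $1+o(1)$, for a fixed number of receivers and a long frame. We obtain the following results.
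\begin{itemize}
\item Suppose that at least two receivers tie for the worst channel. Every policy whose regret is $O(T^\beta)$ near this channel, for some $\beta<1$, has regret $\Omega(T^{1/3}(\ln T)^{1/6})$ at the channel itself. We give an algorithm that attains this order with the minimax optimal constant. We also show that every asymptotically optimal policy reserves four times as many slots after its main block as it spends before it.
\item We extend the model by letting the scheduler abort a block in any slot. The minimax regret keeps its order, and its constant is multiplied by $2^{-1/6}$.
\item For a fixed channel with a unique worst receiver, the total regret of our algorithm over the frame tends to zero.
\end{itemize}

Several of our tools are borrowed. The change of measure follows Lai and Robbins \cite{lai}. Estimating and then committing is a standard design in bandit problems \cite{etc,batched}, and it is combined with a back-off in \cite{bala}. Stage lengths that shrink by repeated square roots occur in multistage sampling \cite{bartroff}. The main new ingredient is a lower bound, with the sharp constant, on the loss caused by dividing a frame into adaptively chosen and possibly aborted blocks.

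Section~\ref{sec:model} presents the model and the overhead of a block. Section~\ref{sec:main} gives the lower bound and the matching algorithm. Section~\ref{sec:unique} treats a unique worst receiver, and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{Channel Learning vs. Hard Deadline}\label{sec:model}
\subsection{System Model}
A transmitter with an unlimited supply of packets serves $N\ge2$ receivers for $T$ slots. Receiver $i$ gets each transmission with probability $p_i=1-\epsilon_i\in(0,1)$, independently across slots and receivers. The transmitter sees all outcomes at the end of each slot. Let $S_i(I)$ be the number of receptions of receiver $i$ in an interval $I$ of slots, and let $S_i(s)=S_i(\{1,\dots,s\})$.

We write $\bp=(p_1,\dots,p_N)$ and $p=\min_ip_i$, and let $m$ be the number of receivers with $p_i=p$. In the analysis, these are receivers $1,\dots,m$.

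In every slot exactly one block is in progress. Its size $K\ge1$ is fixed when it is opened. The block is \emph{delivered}, and ends, as soon as every receiver has had $K$ receptions during it. The time needed is $X_K=\max_iX_{i,K}$, where the $X_{i,K}$ are independent and each is a sum of $K$ independent geometric variables with mean $1/p_i$. The throughput $W$ is the total size of the blocks delivered by the end of slot $T$.

\begin{defn}
A \emph{committed} policy chooses each block size from $T$, the past feedback and independent randomness, and continues each block until delivery or the deadline. An \emph{abortable} policy may also discard the current block at the end of any slot and open a new one. Receptions of a discarded block are not reused.
\end{defn}

Committed policies are those of \cite{yang}. Codes that enlarge a block in progress, or that mix different blocks, are outside both classes.

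\subsection{Problem Formulation: A Regret View}
When $\bp$ is known, the best committed policy has the value given by the Bellman equation of \cite{yang}: $V_0=0$ and
\begin{equation}\label{eq:bellman}
V_t=\max_{1\le K\le t}\big\{K\,\Pb(X_K\le t)+\E V_{(t-X_K)^+}\big\}.
\end{equation}
We use only this equation, and no monotonicity property of its maximizer.

\begin{defn}
The \emph{regret} of a policy $\pi$ is $\Reg_T(\pi,\bp)=V_T(\bp)-\E^\pi_{\bp}W$.
\end{defn}

The scheduler knows only that $\bp$ belongs to one of two classes. The number $n$ below counts the samples of a worst channel that it can pool in each slot.

\emph{Identical channels}: $p_1=\dots=p_N$. Here $n=N$, and we estimate $p$ by $\hat p_s=\sum_iS_i(s)/(Ns)$.

\emph{Arbitrary channels}: $\bp\in(0,1)^N$. Here $n=1$, and we estimate $p$ by $\hat p_s=\min_iS_i(s)/s$.

Let $a_m$ be the expected maximum of $m$ independent standard normal variables, so that $a_1=0$. We set
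\begin{gather*}
\sigma^2=p(1-p),\qquad \kappa=a_m\sigma,\\
\lambda=\ln T,\qquad u=(T^2\lambda)^{1/3}.
\end{gather*}
Thus $\sqrt u=T^{1/3}(\ln T)^{1/6}$ and $\sqrt{\lambda/u}=u/T$. Throughout, $N$ is fixed and $T$ is sufficiently large. Positive constants $c,C$ and error terms are uniform for $\bp$ in compact subsets of $(0,1)^N$. When $\bp$ is said to be fixed, they may depend on $\bp$.

\subsection{The Overhead of a Block}
The \emph{overhead} $h(K)=p\,\E X_K-K$ is the expected number of receptions that receiver~1 wastes while waiting for the others. Every policy satisfies $W\le\min_iS_i(T)$, so we also define $G_T=\E\min_iS_i(T)$.

\begin{lm}\label{lm:h}
Let $x=K/p$, and let $\Delta$ be the smallest positive value of $p_i-p$, with $\Delta=\infty$ if $m=N$.
\begin{enumerate}
\item $h(K)\le a_N\sigma\sqrt x+C$.
\item $|h(K)-\kappa\sqrt x|\le C+C\sqrt x\,e^{-cx\Delta^2}$. The same bound with $x=T$ holds for $|pT-G_T-\kappa\sqrt T|$.
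\item If $T/2\le x\le T$, then
\[
|h(K)-(pT-G_T)|\le C\lambda^2+C\lambda(T-x)/\sqrt T.
\]
\end{enumerate}
\end{lm}
\textit{Proof outline:} Both quantities are expected maxima of independent sums. Replacing the sums by normal variables changes them by $O(1)$. \hfill$\square$

\begin{prop}\label{prop:known}
$0\le G_T-V_T\le CT^{1/4}\lambda$.
\end{prop}
\textit{Proof outline:} A scheduler that knows $p$ can safely fill all but $O(\sqrt{T\lambda})$ slots with one block, and most of the rest with a second. \hfill$\square$

{\bf Remarks:} The gap in Proposition~\ref{prop:known} is $o(\sqrt u)$. Hence the results of Section~\ref{sec:main} are unchanged if the benchmark $V_T$ is replaced by $G_T$, or by the value of the best abortable policy that knows $\bp$.

\section{Block Size Adaptation with Minimum Regret}\label{sec:main}
We first describe the tradeoff informally. A good policy sends most of its packets in one block. If it opens that block after $L$ slots, it knows $p$ with high confidence only to within about $\sqrt{\lambda/L}$. It must lower the block size accordingly, and so about $R\approx T\sqrt{\lambda/L}$ slots remain when the block ends. The first $L$ and the last $R$ slots still carry data, but in separate blocks, at an extra overhead of $\kappa(\sqrt L+\sqrt R)$. This is smallest when $L$ and $R$ are of order $u$.

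For $\theta>0$, define
\begin{align}
\ell_\theta(p)&=\Big(\frac{\theta(1-p)T^2\ln T}{8np}\Big)^{1/3},\label{eq:ell}\\
\Gamma_\theta(\bp)&=3\kappa\sqrt{\ell_\theta(p)}\nonumber\\
&=3a_m\big(p(1-p)^2T\big)^{1/3}\Big(\frac{\theta\ln T}{8n}\Big)^{1/6}.\label{eq:gamma}
\end{align}
The parameter $\theta$ corresponds to a risk of about $T^{-\theta}$ that the main block is too large. Such a mistake costs about $T^b$ packets, where
\[
b=1\ \text{(committed)},\qquad b=2/3\ \text{(abortable)}.
\]
We put $\theta^*=b-1/3$.

\subsection{Lower Bound on the Regret}
Call the block in progress in slot $\lceil T/2\rceil$ the \emph{central} block. Let $L$ and $R$ be the numbers of slots of the frame before and after it, so that $L,R\le T/2$. Let $\psi(x)=\sqrt x-x/\sqrt T$.

\begin{prop}\label{prop:split}
Fix $\bp$ with $m\ge2$. Every committed or abortable policy, even one that knows $\bp$, satisfies
\[
G_T-\E W\ge\kappa\,\E[\psi(L)+\psi(R)]-C\lambda^2.
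\]
\end{prop}
\textit{Proof outline:} We assign to each block a charge whose mean is at most its expected waste under any stopping rule. On typical paths, consecutive blocks covering $x$ slots are charged at least $\kappa\sqrt x-C\lambda^2$ in total, however many blocks there are. \hfill$\square$

\begin{thm}\label{thm:lower}
Fix a channel class, a policy class, a number $\beta\in[1/3,b)$, and a channel $\bp$ in the class with $m\ge2$. Suppose that the policies $\pi_T$ satisfy
\begin{equation}\label{eq:good}
\sup_{\bq\in U}\Reg_T(\pi_T,\bq)\le T^{\beta+o(1)}
\end{equation}
for some neighborhood $U$ of $\bp$ in the channel class. Then
\[
\Reg_T(\pi_T,\bp)\ge(1-o(1))\,\Gamma_{b-\beta}(\bp).
\]
\end{thm}
\textit{Proof outline:} Let $\ell=\ell_{b-\beta}(p)$. If $LR^2$ were noticeably below $16\ell^3$, the central block would fail too often on a slightly worse channel. The minimum of $\sqrt L+\sqrt R$ subject to $LR^2\ge16\ell^3$ is $3\sqrt\ell$, and Proposition~\ref{prop:split} applies. \hfill$\square$

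{\bf Remarks:} 1) The bound holds at every tied channel. Even a scheduler designed around a correct guess of $\bp$ loses $\Omega(\sqrt u)$ packets, if it protects itself against a wrong guess as in (\ref{eq:good}). 2) For $m\ge2$, Propositions~\ref{prop:known} and~\ref{prop:split} show that a schedule with $L\ge cT$, such as one that doubles the block size throughout the frame, has regret $\Omega(\sqrt T)$.

\subsection{The Probe-and-Reserve Algorithm}
For a design rate $\rho$ and $t$ remaining slots, let
\[
B(\rho,t)=\big\lfloor\rho t-3\sqrt{t\lambda}\big\rfloor .
\]
Let $p_s^-=\hat p_s-3\sqrt{\lambda/s}$ and $s_*=\lceil u\lambda^2\rceil$. The probe-and-reserve algorithm (PRA) is given in Algorithm~\ref{alg:pra}. Every block size is clipped to $\{1,\dots,t\}$, and the algorithm stops at the deadline.

\begin{algorithm}
\caption{Probe-and-Reserve Algorithm (PRA)}\label{alg:pra}
\begin{algorithmic}
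\STATE {\bf Initialization:} Set $\theta=2/3$ in the committed version and $\theta=1/3+\lambda^{-1/2}$ in the abortable version.
\STATE 1) Send a block of size $\lceil\sqrt T\rceil$. Let $\tilde p$ be the estimate $\hat p_s$ at its end, clipped to $[1/T,1-1/T]$. Set $\tilde\ell=\ell_\theta(\tilde p)$ and $\tilde\delta=4\tilde p\tilde\ell/T$.
\STATE 2) Send a probe block of size $\lceil\tilde p\tilde\ell\rceil$. Let $\tau$ be the slot in which it ends.
\STATE 3) Declare \emph{separation} if $n=1$ and the two smallest of the numbers $S_i(\tau)/\tau$ differ by more than $T^{-1/5}$. Set $\rho=p_\tau^-$ under separation and $\rho=\hat p_\tau-\tilde\delta$ otherwise. Send the main block, of size $B(\rho,T-\tau)$. In the abortable version, discard it after slot $s_*$ if $\rho>p_{s_*}^-$.
\STATE 4) Twice in succession, send a block of size $B(p_s^-,T-s)$, where $s$ is the number of elapsed slots.
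\STATE 5) With $s$ slots elapsed, solve (\ref{eq:bellman}) for the channel $(S_i(s)/s)_{i\le N}$ and follow that policy until the deadline.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For either channel class and either policy class, the corresponding version of the PRA satisfies
\[
\Reg_T(\mathrm{PRA},\bp)\le3a_N\sigma\sqrt{\ell_{\theta^*}(p)}+o(\sqrt u)
\]
uniformly on compact subsets of the channel class. For each fixed $\bp$ in the class with $m\ge2$,
\[
\Reg_T(\mathrm{PRA},\bp)=(1+o(1))\,\Gamma_{\theta^*}(\bp).
\]
\end{thm}
\textit{Proof outline:} The overhead of the main block is nearly $pT-G_T$, which every scheduler pays. With $\ell=\ell_\theta(p)$, the probe lasts about $\ell$ slots and the fourth block about $4\ell$. The main block is too large with probability $O(T^{-\theta})$, which costs $o(\sqrt u)$. \hfill$\square$

\begin{cor}\label{cor:minimax}
Let $0<p_-<p_+<1$, and let $\bp$ range over the channels in the given class with all $p_i\in[p_-,p_+]$. Then $\inf_\pi\sup_{\bp}\Reg_T(\pi,\bp)$ is asymptotic to
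\[
3a_N\max_{p_-\le p\le p_+}\big(p(1-p)^2T\big)^{1/3}\Big(\frac{\theta^*\ln T}{8n}\Big)^{1/6}.
\]
\end{cor}

The way the PRA divides the frame is forced by optimality.

\begin{cor}\label{cor:shape}
Fix $\bp$ with $m\ge2$. If the policies $\pi_T$ satisfy (\ref{eq:good}) with $\beta=1/3$ and have regret $(1+o(1))\Gamma_{\theta^*}(\bp)$ at $\bp$, then $L/\ell_{\theta^*}(p)\to1$ and $R/\ell_{\theta^*}(p)\to4$ in probability.
\end{cor}

{\bf Remarks:} 1) The leading term is largest at erasure probability $2/3$. 2) Knowing that the channels are identical multiplies it by $N^{-1/6}$, and the ability to abort multiplies it by $2^{-1/6}$. 3) With high probability, the dynamic program in Step~5 has horizon $O(T^{1/6}\ln T)$. This step matters only for Theorem~\ref{thm:free}. 4) The results are asymptotic. Some terms that we bound by $o(\sqrt u)$ are smaller than the leading term only by a power of $\ln T$, so (\ref{eq:gamma}) should not be read as an approximation for short frames.

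\section{Learning with a Unique Worst Receiver}\label{sec:unique}
When $m=1$, the overhead of a large block is exponentially small, so a long probe costs almost nothing. Even a scheduler that knows $\bp$ still loses some packets near the deadline. We first show that this loss has a limit.

\begin{lm}\label{lm:limit}
Fix $\bp$ with $m=1$. Then $g_t=pt-V_t$ converges to a finite limit as $t\to\infty$.
\end{lm}
\textit{Proof outline:} At horizons where $g_t$ is near its lower limit, the optimal first block is large. Its completion time is spread out, so $g$ is also near the lower limit on a long window of horizons. From any larger horizon, large blocks can reach this window at negligible cost. \hfill$\square$

\begin{thm}\label{thm:free}
Fix $\bp\in(0,1)^N$ with $m=1$. The committed PRA for arbitrary channels satisfies $\Reg_T(\mathrm{PRA},\bp)\to0$.
\end{thm}
\textit{Proof outline:} The first five blocks lose $o(1)$ packets. The remaining horizon tends to infinity, but it is short enough for the estimation error to be negligible. Lemma~\ref{lm:limit} then applies. \hfill$\square$

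{\bf Remarks:} A single policy, which is not told $m$, therefore has vanishing regret when $m=1$ and the optimal regret $(1+o(1))\Gamma_{2/3}(\bp)$ when $m\ge2$. The convergence in Theorem~\ref{thm:free} is not uniform as $\bp$ approaches a tie.

\section{Conclusion}\label{sec:conc}
We determined the asymptotic price of channel learning for block NC with a hard deadline and a fixed number of receivers. It is of order $T^{1/3}(\ln T)^{1/6}$, with an explicit constant, when the worst channel is shared, and it vanishes when the worst channel is unique. We have not determined the best regret at channels that approach a tie as $T$ grows, or for a number of receivers that grows with $T$.

\appendix
\subsection{Preliminaries}
We extend the channel processes beyond slot $T$ when convenient. We write $\E[Y;A]$ for $\E[Y\one_A]$, and $d(\cdot\|\cdot)$ for the binary relative entropy.

\emph{Typical paths.} Let $\G$ be the event that
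\[
\big|S_i(I)-p_i|I|\big|\le2\sqrt{|I|\lambda}
\]
for all $i$ and all intervals $I\subseteq\{1,\dots,T\}$. By Hoeffding's inequality, $\Pb(\G^c)\le2NT^{-6}$. On $\G$, we have $|\hat p_s-p|\le2\sqrt{\lambda/s}$ and
\begin{gather}
\big|\min_iS_i(I)-p|I|\big|\le2\sqrt{|I|\lambda},\label{eq:min}\\
p-5\sqrt{\lambda/s}\le p_s^-\le p-\sqrt{\lambda/s}.\label{eq:lcb}
\end{gather}

If $\bar Z_k$ is the mean of the first $k$ terms of an i.i.d.\ Bernoulli$(q)$ sequence and $0<x<1-q$, then
\begin{equation}\label{eq:maximal}
\Pb(\exists k\ge k_0:\bar Z_k\ge q+x)\le e^{-k_0d(q+x\|q)}.
\end{equation}
Indeed, on this event the likelihood ratio of $q+x$ to $q$, a nonnegative martingale with mean one, reaches $e^{k_0d(q+x\|q)}$. The lower tail is analogous.

\emph{Accounting.} For a committed block of size $K$ opened with $t$ slots left, let
\[
\phi(K,t)=p\,\E\min(X_K,t)-K\,\Pb(X_K\le t).
\]
By Wald's identity, this is the expected number of receptions of receiver~1 during the block, less the expected credit for it. Hence $0\le\phi\le t$ and
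\begin{equation}\label{eq:phi}
\begin{split}
\E[S_1(t);X_K>t]&\le\phi(K,t)\\
&\le h(K)+K\,\Pb(X_K>t).
\end{split}
\end{equation}
For $t\le T$, Hoeffding's inequality then gives
\begin{equation}\label{eq:secure}
\phi(K,t)\le h(K)+1/T\quad\text{if }K\le pt-3\sqrt{t\lambda}.
\end{equation}
Let the $j$th block of a committed policy have size $K_j$ and be opened with $t_j$ slots left, and put $\phi_j=\phi(K_j,t_j)$. These quantities are zero if the block is never opened. Conditioning at each opening gives
\begin{equation}\label{eq:account}
pT-\E W=\E\sum\nolimits_j\phi_j .
\end{equation}
Given the history at the $j$th opening, the terms from the $j$th on have total mean at most $t_j$.

\begin{lm}\label{lm:safe}
Suppose that a block of size $K=B(\rho,t)$ is opened with $t\ge\lambda^2$ slots left and is not aborted, where $p/2\le\rho\le p$. Then $K\ge pt/3$ and (\ref{eq:secure}) applies. On $\G$, the block is delivered and leaves $t'$ slots, where
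\[
t'\ge\sqrt{t\lambda},\qquad |t'-(1-\rho/p)t|\le C\sqrt{t\lambda}.
\]
\end{lm}
\textit{Proof:} The claims about $K$ follow from the definition of $B$. On $\G$, every receiver has at least $pt-2\sqrt{t\lambda}\ge K+\sqrt{t\lambda}$ receptions in the last $t$ slots. This gives delivery and the first bound. The smallest number of receptions during a delivered block is exactly $K$, so (\ref{eq:min}) gives $|p(t-t')-K|\le2\sqrt{t\lambda}$. This gives the second bound. \hfill$\square$

\subsection{Proof of Lemma \ref{lm:h}}
We use the mean central limit theorem \cite{goldstein}: a sum of any number of i.i.d.\ copies of $Y$ can be coupled to a normal variable of the same mean and variance with expected absolute difference at most $\E|Y-\E Y|^3/\mathrm{Var}\,Y$.

We have $h(K)=\E\max_i(pX_{i,K}-K)$ and $pT-G_T=\E\max_i(pT-S_i(T))$. Couple each coordinate independently. Up to $O(1)$, both quantities then have the form
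\[
F=\E\max_i(v_i\xi_i-\mu_i)
\]
with independent standard normal $\xi_i$. Writing $\Delta_i=p_i-p$, the parameters for $h(K)$ are
\[
\mu_i=\frac p{p_i}x\Delta_i,\qquad v_i=\frac p{p_i}\sqrt{xp(1-p_i)},
\]
and those for $pT-G_T$ are $\mu_i=T\Delta_i$ and $v_i=\sqrt{Tp_i(1-p_i)}$.

1) $F$ is nonincreasing in $\mu_i$. It is convex and even in $v_i$, and hence nondecreasing for $v_i\ge0$. For $h(K)$ we have $\mu_i\ge0$ and $v_i\le\sigma\sqrt x$, so $F\le a_N\sigma\sqrt x$.

2) Deleting a coordinate $i\ne1$ changes $F$ by at most
\begin{equation}\label{eq:delete}
\E(v_i\xi_i-\mu_i-v_1\xi_1)^+\le C\sqrt x\,e^{-cx\Delta_i^2},
\end{equation}
where $x=T$ in the second case. Deleting all $i>m$ leaves exactly $\kappa\sqrt x$.

3) Delete the coordinates with $\Delta_i>\lambda/\sqrt T$ from both expressions. By (\ref{eq:delete}), this costs $O(1)$. For each remaining $i$, the two values of $\mu_i$ differ by at most $(T-x)\Delta_i+CT\Delta_i^2$. The two values of $v_i$ differ by at most $C\sqrt T\Delta_i+C(T-x)/\sqrt T$. Since $F$ is 1-Lipschitz in each parameter, the claim follows.

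\subsection{Proof of Proposition \ref{prop:known}}
The first inequality follows from $W\le\min_iS_i(T)$. For the second, begin with the sizes $K_1=B(p,T)$ and $K_2=B(p,t_2)$, clipped as usual. On $\G$, Lemma~\ref{lm:safe} gives $\sqrt T\le t_2\le C\sqrt{T\lambda}$ and $t_3\le CT^{1/4}\lambda$. By (\ref{eq:secure}) and Lemma~\ref{lm:h}, we have $\phi_1\le pT-G_T+C\lambda^2$, and $\phi_2\le C\sqrt{t_2}$ on $\G$. The result follows from $pT-V_T\le\E[\phi_1+\phi_2+t_3]$.

\subsection{Proof of Proposition \ref{prop:split}}
Steps 1--4 assume $m=N$. They allow blocks of any positive size.

\emph{1) Two facts about identical receivers.} A receiver that is last to reach $k$ receptions needs a further time of mean $1/p$ to reach $k+1$. Hence $\E X_{k+1}\ge\E X_k+1/p$, so $h$ is nondecreasing. Also $h(1)>0$, since $m\ge2$.

Next, each receiver $j$ is strictly the last to reach $k$ receptions with probability at least $(1-p)/m$. Indeed, its first slot is erased with probability $1-p$. Given this, $X_{j,k}$ is distributed as one plus a fresh copy of itself. By symmetry, that copy is at least $\max_{i\ne j}X_{i,k}$ with probability at least $1/m$.

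\emph{2) The charge of a block.} Condition on the history at the opening of a block of size $K$. The block ends by delivery, abort or the deadline after $D\le X_K$ slots, and $D$ is a stopping time. Let $r_i$ be the number of receptions of receiver $i$ in these slots, and let $M=\min_ir_i\le K$. The credit is $Y=K\one\{M=K\}$. Let $\chi$ be the indicator that the $r_i$ are not all equal, and put $c_0=p(1-p)/m$. Define the charge
\[
\gamma=\begin{cases}h(M),&M=K,\\ M+c_0\chi,&M<K.\end{cases}
\]
We claim that
\begin{equation}\label{eq:charge}
\E[pD-Y]\ge\E\gamma .
\end{equation}
Imagine that the block is continued until time $X_K$. Since $p\,\E X_K=K+h(K)$, and $D=X_K$ when $M=K$,
\[
\E[pD-Y]=h(K)+\E[K-p(X_K-D);M<K].
\]
Condition on the history at time $D$, with $k=K-M\ge1$. Every receiver needs at most $k$ more receptions. If $\chi=1$, some receiver needs at most $k-1$, which saves at least one slot whenever that receiver would be strictly the last to get $k$. By Step~1, the conditional mean of $p(X_K-D)$ is therefore at most
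\[
k+h(k)-c_0\chi\le K-M+h(K)-c_0\chi .
\]
Substituting this proves (\ref{eq:charge}).

There are at most $T$ blocks, and their durations sum to $T$. Summing (\ref{eq:charge}) gives
\begin{equation}\label{eq:sumcharge}
pT-\E W\ge\E\sum\nolimits_j\gamma_j .
\end{equation}

\emph{3) The charge of consecutive blocks.} All charges are nonnegative. A block that contains a reception by receiver~1 has $\gamma\ge c_1=\min\{h(1),c_0\}>0$.

Both $h(M)$ and $M$ are at least $\kappa\sqrt{M/p}-C$, the former by Lemma~\ref{lm:h}. On $\G$, (\ref{eq:min}) gives $\sqrt{M/p}\ge\sqrt D-2\sqrt\lambda/p$. Thus, on $\G$, every block satisfies
\begin{equation}\label{eq:oneblock}
\gamma\ge\kappa\sqrt D-C_1\sqrt\lambda .
\end{equation}
We show that, on $\G$, any run of consecutive blocks covering $x$ slots satisfies
\begin{equation}\label{eq:run}
\sum\gamma_j\ge\kappa\sqrt x-C\lambda^2 .
\end{equation}
Let $J$ be the number of blocks in the run that contain a reception by receiver~1. If $c_1J\ge\kappa\sqrt x$, we are done. So assume that $x\ge1$ and $J\le C\sqrt x$.

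On $\G$, an interval with no reception by receiver~1 has length at most $4\lambda/p^2\le\lambda^2$. The blocks with no such reception form at most $J+1$ intervals. Hence the blocks shorter than $\lambda^2$ cover at most $(2J+1)\lambda^2\le C\lambda^2\sqrt x$ slots. The other blocks cover $x'$ slots, where
\[
\sqrt{x'}\ge\sqrt x-(x-x')/\sqrt x\ge\sqrt x-C\lambda^2 .
\]
For $y,z\ge\lambda^2$,
\[
\sqrt y+\sqrt z-\sqrt{y+z}\ge\tfrac12\sqrt{\min(y,z)}\ge C_1\sqrt\lambda/\kappa .
\]
So merging two such lengths cannot increase the sum of the right sides of (\ref{eq:oneblock}). Merging all of them shows that these blocks have total charge at least $\kappa\sqrt{x'}-C_1\sqrt\lambda$. This proves (\ref{eq:run}).

\emph{4) The whole frame.} Apply (\ref{eq:run}) to the blocks before the central block, to the central block, and to the blocks after it. With (\ref{eq:sumcharge}) and the bound on $\Pb(\G^c)$, this gives
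\[
pT-\E W\ge\kappa\,\E\big[\sqrt L+\sqrt{T-L-R}+\sqrt R\big]-C\lambda^2 .
\]
Subtract $pT-G_T=\kappa\sqrt T+O(1)$, and use $\sqrt T-\sqrt{T-L-R}\le(L+R)/\sqrt T$.

\emph{5) The case $m<N$.} We construct an abortable policy for receivers $1,\dots,m$ alone, treating the outcomes of the other receivers as independent randomness. It simulates the given policy and opens the same blocks. If the $m$ receivers complete a block before the original block ends, it takes the credit at once. It then sends a dummy block of size $T+1$, which it aborts when the original block ends.

The throughput of this policy is at least $W$, and each original block is a union of its blocks. Hence (\ref{eq:run}) applies to the three runs determined by the original $L$ and $R$. Since $pT-G_T=\kappa\sqrt T+O(1)$ also holds for the original fixed $\bp$, Step~4 is unchanged.

\subsection{Proof of Theorem \ref{thm:lower}}
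Put $\theta=b-\beta$ and $\ell=\ell_\theta(p)$. Definition (\ref{eq:ell}) is equivalent to
\begin{equation}\label{eq:calib}
\frac{n\ell}{2\sigma^2}\Big(\frac{4p\ell}T\Big)^2=\theta\lambda .
\end{equation}

\emph{1) $L$ and $R$ cannot both be small.} We show that, for fixed $x,y>0$ with $xy^2<16$,
\begin{equation}\label{eq:box}
\Pb_{\bp}(L\le x\ell,\ R\le y\ell)\to0 .
\end{equation}
Choose $\eta>0$ such that $\theta'=(1+\eta)^3xy^2\theta/16<\theta$. Let
\[
s=\lceil(1+\eta)x\ell\rceil,\qquad \delta'=(1+\eta)py\ell/T .
\]
Obtain $\bq$ from $\bp$ by subtracting $\delta'$ from the first $n$ coordinates. For large $T$, we have $\bq\in U$.

Let $H$ be the event that the block in progress in slot $s$ was opened after $L'\le x\ell$ slots and has size
\[
K\ge p(T-L'-y\ell)-2\sqrt{T\lambda}.
\]
This event depends only on the first $s$ slots and the randomness of the policy. If $L\le x\ell$, the central block is in progress in slot $s$. The size of a block is at least the smallest number of receptions during it. So (\ref{eq:min}) shows that $\G\cap\{L\le x\ell,R\le y\ell\}\subseteq H$, and it suffices to prove that $\Pb_{\bp}(H)\to0$.

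Suppose that $H$ occurs together with the typical event for the channel $\bq$. In the last $T-L'$ slots, receiver~1 has at most $(p-\delta')(T-L')+2\sqrt{T\lambda}$ receptions. This is less than $K$, because
\[
\delta'(T-L')-py\ell\ge(\eta-o(1))py\ell>4\sqrt{T\lambda}.
\]
So the block is never delivered. A committed policy then has $W\le x\ell$, while $\min_iS_i(T)\ge cT$. An abortable policy has spent at least $\eta x\ell$ slots on the block, so every receiver has wasted at least $cu$ receptions. In both cases $\min_iS_i(T)-W\ge cT^b$.

The variable $\min_iS_i(T)-W$ is always nonnegative. By (\ref{eq:good}) and Proposition~\ref{prop:known}, its mean under $\bq$ is at most $T^{\beta+o(1)}$. Therefore
\[
\Pb_{\bq}(H)\le T^{-\theta+o(1)} .
\]

The log-likelihood ratio of $\bp$ to $\bq$ over the first $s$ slots is a sum of $ns$ i.i.d.\ terms. Under $\bp$, its mean is $ns\,d(p\|p-\delta')=(\theta'+o(1))\lambda$ by (\ref{eq:calib}), and its variance is $O(s\delta'^2)=O(\lambda)$. Fix $\theta''\in(\theta',\theta)$. By Chebyshev's inequality, it exceeds $\theta''\lambda$ with probability $o(1)$. Thus
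\[
\Pb_{\bp}(H)\le T^{\theta''}\Pb_{\bq}(H)+o(1)\to0 .
\]

\emph{2) Optimization.} For $x,y\ge0$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\sqrt x+\sqrt y\ge3(xy^2/16)^{1/6},
\end{equation}
with equality only if $y=4x$. Fix $z\in(0,3)$. The compact set $\{\sqrt x+\sqrt y\le z\}$ lies in $\{xy^2<16\}$, so it is covered by finitely many boxes $[0,x)\times[0,y)$ with $xy^2<16$. By (\ref{eq:box}), $\sqrt L+\sqrt R>z\sqrt\ell$ with probability tending to one.

If $\max(L,R)\le T^{3/4}$, then
\begin{equation}\label{eq:psi}
\psi(L)+\psi(R)\ge(1-T^{-1/8})(\sqrt L+\sqrt R).
\end{equation}
Otherwise $\psi(L)+\psi(R)\ge(1-2^{-1/2})T^{3/8}$, which is of larger order than $\sqrt\ell$. Hence $\E[\psi(L)+\psi(R)]\ge(z-o(1))\sqrt\ell$. Apply Propositions~\ref{prop:known} and~\ref{prop:split}, and let $z$ increase to~3.

\subsection{Proof of Theorem \ref{thm:upper}}
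Let $\theta$ be the parameter of the PRA, and put $\ell=\ell_\theta(p)$ and $\delta=4p\ell/T$. Then $\ell=(1+o(1))\ell_{\theta^*}(p)$, $\delta$ is of order $u/T$, and $\sqrt{\lambda/s_*}=O(\delta/\lambda)$. Take $a=a_N$ for the uniform claim, and $a=a_m$ for fixed $\bp$. In both cases, Lemma~\ref{lm:h} gives
\begin{equation}\label{eq:ha}
h(K)\le a\sigma\sqrt{K/p}+C .
\end{equation}

\emph{1) The first two blocks.} On $\G$, the first block lasts between $\sqrt T$ and $C\sqrt T$ slots, so $|\tilde p-p|\le2T^{-1/4}\sqrt\lambda$. With (\ref{eq:min}), it follows that
\begin{equation}\label{eq:ratios}
\frac{\tilde\delta}{\delta},\ \frac{K_2}{p\ell},\ \frac\tau\ell=1+O(T^{-1/6})\quad\text{on }\G .
\end{equation}
By (\ref{eq:secure}) and (\ref{eq:ha}),
\begin{equation}\label{eq:first}
\E[\phi_1+\phi_2]\le a\sigma\sqrt\ell+o(\sqrt u).
\end{equation}
Also, on $\G$, both choices of $\rho$ satisfy $\rho\ge p-Cu/T$.

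\emph{2) The risk of overestimation.} Let $\A$ be the event that Step~3 is reached with $\rho>p-5\sqrt{\lambda/s_*}$. It is determined at time $\tau$. On $\G$, separation excludes $\A$ by (\ref{eq:lcb}), since $\tau=o(s_*)$. So $\G\cap\A$ implies
\[
\tau\ge(1-C/\lambda)\ell,\qquad \hat p_\tau\ge p+(1-C/\lambda)\delta .
\]
In both channel classes, $\hat p_s$ is at most the mean of the $ns$ Bernoulli$(p)$ outcomes of receivers $1,\dots,n$. We have $d(p+x\|p)=x^2/(2\sigma^2)+O(x^3)$. Hence (\ref{eq:maximal}) and (\ref{eq:calib}) give
\begin{equation}\label{eq:risk}
\Pb(\A)\le e^{-\theta\lambda(1-O(1/\lambda))}+\Pb(\G^c)\le CT^{-\theta}.
\end{equation}

\emph{3) The loss outside $\A$.} Let $W'$ be the throughput after slot $\tau$, where $\tau=T$ if the probe is unfinished or never opened. Put $\Lambda=p(T-\tau)-W'$. Then
\begin{equation}\label{eq:decomp}
pT-\E W=\E[\phi_1+\phi_2]+\E[\Lambda;\A^c]+\E[\Lambda;\A].
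\end{equation}
By (\ref{eq:lcb}), no abort occurs on $\G\cap\A^c$. In bounding the middle term we may therefore switch off the abort rule, at a cost of at most $T\Pb(\G^c)$. Conditioning at each opening then gives
\[
\E[\Lambda;\A^c]\le\E[\phi_3+\phi_4+\phi_5+t_6;\G\cap\A^c]+o(1).
\]
On $\G\cap\A^c$, apply Lemma~\ref{lm:safe} to blocks 3, 4 and 5 in turn. The last two are opened after at least $T/2$ slots, so (\ref{eq:lcb}) yields
\begin{equation}\label{eq:times}
\begin{gathered}
T^{1/2}\le t_4\le Cu,\qquad T^{1/4}\le t_5\le C\sqrt{u\lambda},\\
T^{1/8}\le t_6\le CT^{1/6}\lambda .
\end{gathered}
\end{equation}
Thus $\phi_5+t_6=o(\sqrt u)$. Since $pT-Cu\le K_3\le pT$, part~3 of Lemma~\ref{lm:h} gives $\phi_3\le pT-G_T+o(\sqrt u)$.

It remains to bound $\phi_4$. If separation is declared on $\G$, then $m=1$ and $\Delta\ge T^{-1/5}/2$. As $K_4\ge c\sqrt T$, part~2 of Lemma~\ref{lm:h} gives $\phi_4=O(1)$.

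Without separation, $\phi_4\le a\sigma\sqrt{t_4}+C$. Lemma~\ref{lm:safe} and (\ref{eq:ratios}) give
\[
t_4\le4\ell+\frac Tp\sup_{s\ge\ell/2}|\hat p_s-p|+o(u).
\]
By (\ref{eq:maximal}), applied to each receiver, and Pinsker's inequality, the supremum exceeds $x$ with probability at most $2Ne^{-\ell x^2}$. So its mean is $O(u^{-1/2})$, and $Tu^{-1/2}=u/\sqrt\lambda=o(u)$. Jensen's inequality now gives $\E[\phi_4;\G\cap\A^c]\le2a\sigma\sqrt\ell+o(\sqrt u)$. Altogether,
\begin{equation}\label{eq:second}
\E[\Lambda;\A^c]\le pT-G_T+2a\sigma\sqrt\ell+o(\sqrt u).
\end{equation}

\emph{4) The loss on $\A$.} In the committed version, (\ref{eq:risk}) gives $\E[\Lambda;\A]\le T\Pb(\A)\le CT^{1/3}=o(\sqrt u)$.

In the abortable version, consider a path in $\G\cap\A$. The main block is still in progress after slot $s_*$, since $K_3\ge pT-Cu$. If it is kept, then $\rho\le p_{s_*}^-\le p$, and it is delivered by Lemma~\ref{lm:safe}. If it is discarded, the next block has size $B(p_{s_*}^-,T-s_*)\ge pT-Cs_*$ and is delivered. In both cases $\Lambda\le Cs_*$. Hence
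\begin{align*}
\E[\Lambda;\A]&\le Cs_*T^{-\theta}+o(1)\\
&\le CT^{1/3}\lambda^{7/3}e^{-\sqrt\lambda}=o(\sqrt u).
\end{align*}

\emph{5) Conclusion.} Substituting (\ref{eq:first}), (\ref{eq:second}) and Step~4 into (\ref{eq:decomp}) gives
\[
\Reg_T\le G_T-\E W\le3a\sigma\sqrt\ell+o(\sqrt u).
\]
This proves both upper bounds. The uniform bound implies (\ref{eq:good}) with $\beta=1/3$, so Theorem~\ref{thm:lower} supplies the matching lower bound for $m\ge2$.

\subsection{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:shape}}
The upper bound in Corollary~\ref{cor:minimax} is Theorem~\ref{thm:upper}. For the lower bound, take policies within one packet of the minimax value. They satisfy (\ref{eq:good}) with $\beta=1/3$ near $(p,\dots,p)$, for every $p\in(p_-,p_+)$. Apply Theorem~\ref{thm:lower} and take the supremum over $p$.

For Corollary~\ref{cor:shape}, put $\ell=\ell_{\theta^*}(p)$ and $Q=(\psi(L)+\psi(R))/\sqrt\ell\ge0$. The proof of Theorem~\ref{thm:lower} shows that $\Pb(Q\le z)\to0$ for each $z<3$. Propositions~\ref{prop:known} and~\ref{prop:split} give $\E Q\le3+o(1)$. Hence $Q\to3$ in probability. By (\ref{eq:psi}) and the sentence following it, $(\sqrt L+\sqrt R)/\sqrt\ell\to3$ in probability as well.

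Let $O$ be an open neighborhood of $(1,4)$. By (\ref{eq:amgm}), the compact set $\{\sqrt x+\sqrt y\le3\}\setminus O$ is covered by finitely many boxes $[0,x)\times[0,y)$ with $xy^2<16$. These boxes and $O$ also cover $\{\sqrt x+\sqrt y\le3+\eta\}$ for some $\eta>0$. By (\ref{eq:box}), $(L/\ell,R/\ell)\in O$ with probability tending to one.

\subsection{Proof of Lemma \ref{lm:limit}}
For $i\ne1$, the difference $X_{i,K}-X_{1,K}$ is a sum of $K$ i.i.d.\ terms with negative mean and exponential tails. Chernoff's bound gives
\begin{equation}\label{eq:exp}
h(K)+\Pb(X_K\ne X_{1,K})\le Ce^{-cK}.
\end{equation}
Equation (\ref{eq:bellman}) becomes $g_0=0$ and
\begin{equation}\label{eq:g}
g_t=\min_{1\le K\le t}\big\{\phi(K,t)+\E g_{(t-X_K)^+}\big\}.
\end{equation}
Taking $K=\lceil pt/2\rceil$ and using (\ref{eq:phi}), we get $g_t\le Ce^{-ct}+\max_{s<t}g_s$. So $0\le g_t\le\bar g$ for a finite $\bar g$.

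\emph{1) A window of good horizons.} Let $g_*=\liminf_tg_t$. Let $t$ tend to infinity along a sequence with $g_t\to g_*$, and let $K=K(t)$ be a minimizer in (\ref{eq:g}).

If $K$ were constant along a subsequence, Fatou's lemma would give $g_*\ge h(K)+g_*$. This is impossible, because $X_{2,K}>X_{1,K}$ with positive probability and so $h(K)>0$. Hence $K\to\infty$. Moreover, (\ref{eq:phi}) gives
\[
\bar g\ge\phi(K,t)\ge\frac{pt}2\big(\Pb(X_K>t)-e^{-ct}\big),
\]
so $\Pb(X_K>t)\to0$.

Fix $j\ge0$ and use the same $K$ at horizon $t+j$. Since $\phi(K,t+j)\le\phi(K,t)+j\Pb(X_K>t)$,
\[
g_{t+j}\le g_t+j\Pb(X_K>t)+\bar g\,d_{\rm TV}(X_K,X_K-j),
\]
where $d_{\rm TV}$ is the total variation distance. The negative binomial law is unimodal, so this distance is at most
\[
2\Pb(X_K\ne X_{1,K})+j\max_x\Pb(X_{1,K}=x).
\]
The first term tends to zero by (\ref{eq:exp}), and the second by the central limit theorem. Therefore, for every $\eta>0$ and every integer $w\ge1$, there is a $t_0$ such that $g_s\le g_*+\eta$ for $t_0\le s\le t_0+w$.

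\emph{2) Reaching the window.} At horizon $t_0+k$ with $k>w$, use $K=\lceil pk/2\rceil$. Then $\Pb(X_K>k)\le Ce^{-ck}$. From (\ref{eq:phi}), (\ref{eq:exp}) and (\ref{eq:g}),
\[
g_{t_0+k}\le Ce^{-ck}+\max_{t_0\le s<t_0+k}g_s ,
\]
with constants independent of $t_0$. By induction,
\[
\sup_{t\ge t_0}g_t\le g_*+\eta+\sum_{k>w}Ce^{-ck}.
\]
Letting $\eta\to0$ and $w\to\infty$ shows that $g_t\to g_*$.

\subsection{Proof of Theorem \ref{thm:free}}
Since $\Delta>0$ is fixed, separation is declared on $\G$ for large $T$. So $\A$ does not occur on $\G$, and (\ref{eq:times}) holds. Each of the first five blocks then has size at least $cT^{1/4}$ and satisfies (\ref{eq:secure}). By (\ref{eq:exp}), $\E[\phi_1+\dots+\phi_5]\to0$.

Now condition on a history up to Step~5 that is consistent with $\G$. Each estimate $S_i(s)/s$ is within $C\sqrt{\lambda/T}$ of $p_i$. The laws of the last $t_6$ slots under the true and the estimated channels are thus within $Ct_6\sqrt{\lambda/T}$ in total variation. At most $t_6$ packets can be delivered in these slots. So, by (\ref{eq:times}), the values of any policy under the two channels differ by at most
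\[
Ct_6^2\sqrt{\lambda/T}\le CT^{-1/6}\lambda^{5/2}=o(1).
\]
The policy that is optimal for the estimated channel therefore has true value at least $V_{t_6}-o(1)$.

The other histories have total probability at most $\Pb(\G^c)$. Hence (\ref{eq:account}), (\ref{eq:times}) and Lemma~\ref{lm:limit} give
\[
pT-\E W\le\sup_{t\ge T^{1/8}}g_t+o(1)=g_*+o(1).
\]
Also $pT-V_T=g_*+o(1)$. Since the regret of a committed policy is nonnegative, it tends to zero.

\end{document}
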